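# From series systems to all systems: a dimension-free stochastic comparison for Archimedean copulas under random shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

The super-additivity condition on two Archimedean generators yields the upper orthant order, which is a comparison of series systems. We show when additional random shocks convert this order into the usual multivariate stochastic order, which compares all systems at once.

Let the lifetime vector $Y$ have an Archimedean survival copula with generator $\phi$, and let $a(\phi)$ be the infimum of the ratio of $\phi$ to its least log-concave majorant. Let $X$ be any lifetime vector below $Y$ in the upper orthant order. Expose $X$ to independent component shocks, each survived with probability $p$, and to one common shock, survived with probability $r<a(\phi)$. We prove that the shocked vector is stochastically smaller than $Y$ for some $p>0$ that depends only on $r$ and $a(\phi)$. In particular, $p$ does not depend on the number of components or on the marginals.

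The threshold $a(\phi)$ is exact for every completely monotone generator. Within that class it is positive for the Ali–Mikhail–Haq, Frank and Joe families, and zero for the Clayton and Gumbel families apart from independence. For log-concave generators every $r<1$ is admissible, but $r=1$ is not.

**Keywords:** Usual multivariate stochastic order; upper orthant order; Archimedean copula; random shock; coherent system; log-concave generator.

**2020 MSC Classification:** 60E15; 90B25; 62H05.

## 1 Introduction

A system with component lifetimes $X=(X_1,\dots,X_n)$ has lifetime $\tau(X)$ for an increasing function $\tau$. The order statistics $X_{1:n}$, $X_{2:n}$ and $X_{n:n}$ correspond to the series, fail-safe and parallel systems. For independent heterogeneous components, their stochastic comparison goes back to Pledger and Proschan (1971) and Proschan and Sethuraman (1976).

Li and Fang (2015) compared extremes under two Archimedean copulas with generators $\phi_1,\phi_2$, assuming that $\psi_2\circ\phi_1$ is super-additive, where $\psi_2=\phi_2^{-1}$. Amini-Seresht et al. (2024) treated components exposed to random shocks under a common copula. Islam and Gupta (2024) combined shocks with distinct copulas for series and parallel systems, and proposed the fail-safe system as the next case. Arab et al. (2026) compare intermediate order statistics, but for these they return to a common copula.

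There is a reason why comparisons between distinct copulas tend to stop at the extremes. Super-additivity gives the upper orthant order $X\preceq_{uo}Y$, which concerns series systems. To compare all systems one needs the usual multivariate order $X\preceq_{st}Y$, and two different laws with equal marginals never satisfy it. So $X$ must be weakened, and random shocks are the natural way to do this in the present model. The question is then: **do shocks of a fixed severity, independent of the size and structure of the system, turn a comparison of series systems into a comparison of all systems?**

The closest earlier result comes from combinatorics. Talagrand (2010, Conjecture 7.8) asked essentially this question for binary vectors, with $Y$ having independent components. Fang and Wang (2026) answered it affirmatively by adapting the method of Li (2026). A related second-moment argument is due to Park and Talagrand (2026). These arguments use an orthogonal expansion under a product measure, and so rely on the independence of the components of $Y$.

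We treat Archimedean dependence and arbitrary marginals. Suppose that $Y$ has survival copula generator $\phi$, that $X\preceq_{uo}Y$, and that $r$ is smaller than an explicit index $a(\phi)$. Theorem 3.1 gives a constant $p>0$, depending only on $r$ and $a(\phi)$, such that
$$r\,\mathbb P(\tau(X^p)>t)\le \mathbb P(\tau(Y)>t)$$
for all $n$, all increasing $\tau$ and all $t$. Here $X^p$ is $X$ after independent shocks, each survived with probability $p$. The copula of $X$ is arbitrary. Theorem 3.3 shows that the threshold $a(\phi)$ is exact for each generator that is valid in all dimensions.

The main difficulty is negative dependence. In that case $Y$ may have a singular law, and its independent version lies above it in the orthant order, so it cannot serve as an intermediate comparison. We split off the unusually large coordinates of $X$ by a stopping rule, compare the remaining ones with an occupancy model, and reassemble the pieces by a covering argument.

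Two limitations should be stated. The compared systems receive different shocks, so we do not order fail-safe systems under equal shocks. Also, the constant $p$ from the general proof is very small, although $p=1/(1+e)$ suffices for completely monotone generators.

Section 2 contains the definitions and lemmas. Section 3 proves the main theorem and its sharpness. Section 4 gives the dual result, which starts from parallel systems. Section 5 describes applications, and Section 6 concludes.

## 2 Preliminaries

Throughout, $n\ge2$, $N=n-1$ and $[n]=\{1,\dots,n\}$. Lifetime vectors take values in $[0,\infty)^n$, and their marginals may have atoms. Inequalities between vectors hold in every coordinate. We write $z_T=(z_i)_{i\in T}$ and $\|z\|=\sum_i|z_i|$.

Let $I_1,\dots,I_n\sim\mathrm{Bernoulli}(p)$ and $J_r\sim\mathrm{Bernoulli}(r)$ be independent of each other and of $X$. Then
$$X^p=(X_1I_1,\dots,X_nI_n)$$
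is the lifetime vector after the component shocks, and $J_rX^p$ is the vector after a further common shock.

**Definition 2.1.** A *generator in dimension $n$* is a continuous $n$-monotone function $\phi:[0,\infty)\to[0,1]$ with $\phi(0)=1$ and $\phi(\infty)=0$. Put $s^*=\inf\{s:\phi(s)=0\}\in(0,\infty]$, and let $\psi$ be the inverse of $\phi$, with $\psi(0)=s^*$. The Archimedean copula is $C_\phi(u)=\phi(\sum_i\psi(u_i))$. A vector has *survival copula* $C_\phi$ if its joint survival function is $C_\phi$ evaluated at its marginal survival functions.

**Definition 2.2.** We write $X\preceq_{uo}Y$ if $\mathbb P(X_T>t_T)\le\mathbb P(Y_T>t_T)$ for all $T\subseteq[n]$ and $t\ge0$. We write $X\preceq_{st}Y$ if $\mathbb P(X\in\mathcal U)\le\mathbb P(Y\in\mathcal U)$ for all Borel upper sets $\mathcal U\subseteq[0,\infty)^n$.

Thus $X\preceq_{uo}Y$ says that the series systems satisfy $\min_{i\in T}c_iX_i\preceq_{st}\min_{i\in T}c_iY_i$ for all nonempty $T$ and all $c_i>0$. The order $\preceq_{st}$ is preserved by increasing maps and by weak limits; see Shaked and Shanthikumar (2007, Chapter 6).

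**Definition 2.3.** Let $\log\Phi$ be the least concave majorant of $\log\phi$ on $[0,s^*)$, and set $\Phi=0$ on $[s^*,\infty)$. The *log-concavity index* of $\phi$ is
$$a(\phi)=\inf_{0\le s<s^*}\frac{\phi(s)}{\Phi(s)}\in[0,1].$$

We have $a(\phi)=1$ exactly when $\phi$ is log-concave. For smooth generators this is the condition that $t\psi'(t)$ is decreasing, used in Theorem 3.4 of Islam and Gupta (2024).

**Lemma 2.1** (McNeil and Nešlehová, 2009). *A function $\phi$ is a generator in dimension $n$ if and only if $\phi(t)=\mathbb E(1-t/R)_+^N$ for a random variable $R\in(0,\infty)$. If $E=(E_1,\dots,E_n)$ consists of independent standard exponential variables, independent of $R$, then $Z=RE/\|E\|$ satisfies $\mathbb P(Z>z)=\phi(\|z\|)$ for $z\ge0$.*

The symbols $Z$ and $E$ keep this meaning below. If $s=\|z\|<s^*$, then conditionally on $Z>z$ the vector $Z-z$ has the same form as $Z$, with generator $\phi_s=\phi(s+\cdot)/\phi(s)$. We denote the corresponding radial variable by $R_s$.

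**Lemma 2.2** (Li and Fang, 2015, Lemma A.1; Islam and Gupta, 2024, Lemma 2.6). *If $\psi_2\circ\phi_1$ is super-additive, then $C_{\phi_1}\le C_{\phi_2}$. If it is sub-additive, then $C_{\phi_1}\ge C_{\phi_2}$.*

The next lemma is the thinning theorem of Fang and Wang (2026), in a form suited to general product spaces. Its idea belongs to the works cited in Section 1, and we prove the version we need. Say that a partial vector $x_B$ *forces* a set $A$ if every point that agrees with $x$ on $B$ lies in $A$.

**Lemma 2.3.** *Let $\mu=\mu_1\otimes\cdots\otimes\mu_m$ be a product probability measure and $A$ a measurable set. Let $0<p<1$, $w=p/(1-p)$ and $\lambda>0$. Let $S\subseteq[m]$ be a random set, $x$ a random point of the product space, and $\mathcal C$ an event. Suppose that*
$$\mathbb P(\mathcal C,\ T\subseteq S,\ x_T\in\cdot\,)\le\lambda w^{-|T|}\bigotimes_{j\in T}\mu_j(\cdot)\qquad\text{for all }T\subseteq[m],$$
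*where for $T=\emptyset$ this means $\mathbb P(\mathcal C)\le\lambda$. Given $(S,x,1_{\mathcal C})$, form $B$ by keeping each element of $S$ independently with probability $p$. If $x_B$ forces $A$ on an event $\mathcal F\subseteq\mathcal C$, then $\mathbb P(\mathcal F)\le\lambda\mu(A)$.*

*Proof.* Let
$$f_T(x)=\int1_A\,d\Big(\bigotimes_{j\in T}(\delta_{x_j}-\mu_j)\otimes\bigotimes_{j\notin T}\mu_j\Big)$$
be the Hoeffding components of $1_A$. Each $f_T$ depends only on $x_T$. They sum to $1_A$ and are orthogonal in $L^2(\mu)$, so $\sum_T\int f_T^2\,d\mu=\mu(A)$.

Put $\chi_j=1$ for $j\in B$, $\chi_j=-w$ for $j\in S\setminus B$, and $\chi_j=0$ otherwise. Consider
$$G=\sum_Tf_T(x)\prod_{j\in T}\chi_j=\int1_A\,d\bigotimes_j\big(\chi_j\delta_{x_j}+(1-\chi_j)\mu_j\big).$$
The signed measure on the right has total mass one, and its factors with $j\in B$ equal $\delta_{x_j}$. Hence $G=1$ on $\mathcal F$. Given $(S,x,1_{\mathcal C})$, the $\chi_j$ with $j\in S$ are independent with mean $0$ and variance $w$. Therefore
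$$\mathbb P(\mathcal F)\le\mathbb E[G^2;\mathcal C]=\sum_Tw^{|T|}\,\mathbb E[f_T(x)^2;\ \mathcal C,\ T\subseteq S]\le\lambda\mu(A).\qquad\square$$

The following lemma removes the marginals from the problem.

**Lemma 2.4.** *Fix $\phi,n,p,r$. Suppose that $J_rX^p\preceq_{st}Z$ for every lifetime vector $X$ satisfying*
$$\mathbb P(X_T>z_T)\le\phi(\|z_T\|)\ \text{ for all }T\subseteq[n],\ z\ge0,\qquad\text{and}\qquad\|X\|<s^*.\tag{1}$$
*Then $J_rX^p\preceq_{st}Y$ whenever $Y$ has survival copula $C_\phi$ and $X\preceq_{uo}Y$.*

*Proof.* Put $g_i(t)=\psi(\mathbb P(Y_i>t))$ and $Q_i(z)=\inf\{t\ge0:g_i(t)>z\}\in[0,\infty]$. Both functions are increasing and right-continuous, and
$$\{Z_i>g_i(t)\}\subseteq\{Q_i(Z_i)>t\}\subseteq\{Z_i\ge g_i(t)\}.$$
Since $Z_i$ has no atoms, $Q(Z)=(Q_i(Z_i))_i$ has the law of $Y$.

Given $X\preceq_{uo}Y$, define $X_i'=\inf\{z\ge0:Q_i(z)\ge X_i\}$. If $X_i'>z$, then $X_i>Q_i(z)$. Hence
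$$\mathbb P(X_T'>z_T)\le\mathbb P(Y_T>Q(z)_T)\le\mathbb P(Z_T>z_T)=\phi(\|z_T\|).$$
Applying this to rational $z$ shows that almost surely $X'$ is finite and $\|X'\|\le s^*$. So $cX'$ satisfies (1) for $0<c<1$, and letting $c\uparrow1$ gives $J_r(X')^p\preceq_{st}Z$. Right-continuity gives $X\le Q(X')$. Consequently $J_rX^p\le Q(J_r(X')^p)\preceq_{st}Q(Z)$. $\square$

For the rest of this section assume $a(\phi)\ge a>0$. Put $v(s)=-(\log\Phi)'(s+)$ for $0\le s<s^*$.

**Lemma 2.5.** *The function $v$ is finite, positive and increasing. For $0\le s<s^*$ and $t\ge0$,*
$$\Phi(t)\le\Phi(s)e^{-v(s)(t-s)},\qquad\Phi(s+t)\ge\Phi(s)\big(1-v(s)t/N\big)_+^N.\tag{2}$$
*If $0\le t<N/v(s)$, then $s+t<s^*$ and*
$$\frac1{v(s+t)}\ge\frac1{v(s)}-\frac tN.\tag{3}$$

*Proof.* We have $\phi\le\Phi\le\min(1,\phi/a)$. So $\Phi$ is continuous on $[0,\infty)$, with $\Phi(0)=1$ and $\Phi(\infty)=0$. Concavity of $\log\Phi$ shows that $v$ is finite, nonnegative and increasing, and it gives the first part of (2).

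We claim that $F=\Phi^{1/N}$ is convex. The function $\phi^{1/N}(t)$ is the $L^N$ norm of $(1-t/R)_+$, so it is convex. At a point where $\Phi=\phi$, a supporting line of $\phi^{1/N}$ also supports $F$. Near a point where $\Phi>\phi$, the function $\log\Phi$ is affine, so $F$ is locally convex. Thus the continuous function $F$ has a local supporting line at every point of $(0,\infty)$, which proves the claim.

Since $F$ is convex and tends to zero, its right derivative $F'$ is negative on $[0,s^*)$. Hence $v>0$. The tangent inequality $F(s+t)\ge F(s)-t|F'(s)|$ gives the second part of (2). Together with $|F'(s+t)|\le|F'(s)|$ and $1/v=F/(N|F'|)$, it also gives (3). $\square$

Define $\beta_s=N/(v(s)R_s)$. Then $\phi_s(Nu/v(s))=\mathbb E(1-\beta_su)_+^N$, and (2) gives
$$a(1-u)_+^N\le\mathbb E(1-\beta_su)_+^N\le a^{-1}e^{-Nu},\qquad u\ge0.\tag{4}$$
These bounds force $\beta_s$ to have mass near $1$.

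**Lemma 2.6.** *Let $K=7+2\log(1/a)$.*

*(i) If $0\le s<s^*$ and $1\le M\le N/16$, then*
$$\mathbb P\big(|\beta_s-1|<K\sqrt{M/N}\big)\ge\tfrac a2e^{-(K+1)M}.$$

*(ii) As $n\to\infty$, $\mathbb P(\beta_0\le1+N^{-1/4})\ge a-o(1)$, uniformly over generators with $a(\phi)\ge a$.*

*Proof.* Write $\beta=\beta_s$ and $\zeta_u=e^{Nu}(1-\beta u)_+^N$, so that $\zeta_u\le e^{Nu(1-\beta)}$. Since $1-x\ge e^{-x-x^2}$ on $[0,1/2]$, (4) gives, for $0\le u\le1/2$,
$$\mathbb E\zeta_u\ge ae^{-Nu^2},\qquad\mathbb E\big[e^{Nu(1-\beta)};\beta\le1\big]\le a^{-1}e^{Nu^2}.\tag{5}$$

(i) Take $u=\sqrt{M/N}$, so $\mathbb E\zeta_u\ge ae^{-M}$. The event $\{\beta\ge1+Ku\}$ contributes at most $e^{-KM}$ to this expectation. By the second part of (5) at $2u$, the event $\{\beta\le1-Ku\}$ contributes at most $a^{-1}e^{(4-K)M}$. Both bounds are at most $ae^{-3M}$. So $\{|\beta-1|<Ku\}$ contributes at least $ae^{-M}/2$, and on this event $\zeta_u\le e^{KM}$.

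(ii) Take $u=N^{-2/3}$, so $\mathbb E\zeta_u\ge a-o(1)$. The event $\{\beta>1+N^{-1/4}\}$ contributes at most $\exp(-N^{1/12})$. By the second part of (5) at $N^{-1/2}$, the event $\{\beta<1-N^{-2/5}\}$ contributes at most
$$a^{-1}\exp\big(1-(N^{1/2}-N^{1/3})N^{-2/5}\big)=o(1).$$
On the remaining event, $\zeta_u\le\exp(N^{-1/15})=1+o(1)$. $\square$

The last lemma is a comparison without shocks, at a cost exponential in $n$. It uses the Vitali covering argument familiar from Carleson's embedding lemma.

**Lemma 2.7.** *Let $b=1+\log(1/a)$. If $X$ satisfies (1), then $\mathbb P(X\in\mathcal U)\le e^{6n+5b}\,\mathbb P(Z\in\mathcal U)$ for every Borel upper set $\mathcal U$.*

*Proof.* For $x\ge0$ with $s=\|x\|<s^*$, put $\rho(x)=2(n+b)/v(s)$ and
$$A(x)=\{y>x:\|y-x\|<\rho(x)\},\qquad O(x)=\{x'\ge0:\|(x-x')_+\|<\rho(x)\}.$$
By (4), $2^{-N}\mathbb P(R_s\ge\rho(x))\le\phi_s(\rho(x)/2)\le e^{-n-1}$. Hence $\mathbb P(Z\in A(x))\ge\phi(s)/2$.

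Each $x'\in O(x)$ satisfies $x'\ge(x-k/v(s))_+$ for some vector $k$ of nonnegative integers with $\|k\|\le3n+2b$. There are at most $2^{4n+2b}$ such vectors. By (1) and continuity, $\mathbb P(X\ge y)\le\phi(\|y\|)$ for all $y\ge0$. Using (2), we get
$$\mathbb P(X\in O(x))\le2^{4n+2b}e^{3n+2b}\Phi(s)\le e^{6n+5b}\,\mathbb P(Z\in A(x)).\tag{6}$$

Take a compact set $\mathcal K\subseteq\mathcal U\cap\{\|x\|<s^*\}$. Select a point $x\in\mathcal K$ of least norm, remove the relatively open set $O(x)$, and repeat on what remains.

If $x'$ is selected after $x$, then $\rho(x')\le\rho(x)$. A point $y\in A(x)\cap A(x')$ would give $\|(x-x')_+\|\le\|y-x'\|<\rho(x)$, contradicting $x'\notin O(x)$. So the selected sets $A(x)$ are disjoint subsets of $\mathcal U$. Their probabilities are bounded away from zero, so the procedure stops and the selected sets $O(x)$ cover $\mathcal K$. Sum (6) and take the supremum over $\mathcal K$. $\square$

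## 3 Main results for the super-additive case

Super-additivity enters only through the upper orthant order. We therefore state the main theorem under that weaker assumption, with no condition on the copula of $X$.

**Theorem 3.1.** *For all $0<r<a\le1$ there is a constant $p=p(a,r)>0$ with the following property. For any $n\ge2$ and any lifetime vectors $X,Y$ of length $n$,*
$$J_rX^p\preceq_{st}Y,$$
*provided that*

*(i) $Y$ has an Archimedean survival copula whose generator satisfies $a(\phi)\ge a$;*

*(ii) $X\preceq_{uo}Y$.*

*Proof.* By Lemma 2.4, we may assume (1) and take $Y=Z$. An upper set containing $0$ is the whole space. So it suffices to prove
$$\mathbb P(X^p\in\mathcal U)\le r^{-1}\,\mathbb P(Z\in\mathcal U)\tag{7}$$
for each Borel upper set $\mathcal U$ with $0\notin\mathcal U$.

Fix $\varepsilon\in(0,a/3)$ with $(a-3\varepsilon)^{-1}+2\varepsilon\le r^{-1}$. We choose three constants in the following order, all depending only on $a$ and $\varepsilon$:

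- a large integer $\kappa$, for which we put $\delta=e^{-\kappa}/2$;
- a large integer $n_0\ge1/\delta$;
- a small number $q\in(0,\delta/e]$.

Set $p=q/2$. If $n<n_0$, then $\mathbb P(X^p\in\mathcal U)\le np\,\mathbb P(X\in\mathcal U)$, and Lemma 2.7 gives (7) for small $q$. Assume from now on that $n\ge n_0$.

Apply the shocks in two rounds. Let $\xi=X^q$, and obtain $\xi'$ by keeping each coordinate of $\xi$ independently with probability $1/2$. Then $\xi'$ has the law of $X^p$, and
$$\mathbb P(\xi_T>z_T)\le q^{|T|}\Phi(\|z_T\|)\qquad(T\subseteq[n],\ z\ge0).\tag{8}$$

**Step 1: vectors with many survivors.** Let $\mathcal D$ be the event that $\xi$ has more than $\delta n$ nonzero coordinates. Since the shocks are independent of $X$, Lemma 2.7 gives
$$\mathbb P(\mathcal D,\ \xi'\in\mathcal U)\le2^nq^{\delta n}\,\mathbb P(X\in\mathcal U)\le e^{5b}(2e^6q^\delta)^n\,\mathbb P(Z\in\mathcal U)\le\varepsilon\,\mathbb P(Z\in\mathcal U)\tag{9}$$
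for small $q$.

**Step 2: dividing the other vectors into classes.** Outside $\mathcal D$, list the nonzero coordinates as $\xi_{(1)}\ge\xi_{(2)}\ge\cdots$, breaking ties by index. Put
$$s_j=\xi_{(1)}+\dots+\xi_{(j)},\qquad L_j=\log\frac n{j+1}.$$
We have $s_j<s^*$, and $L_j\ge\kappa$ for $0\le j\le\delta n$. Let $h$ be the largest $j$ such that
$$v(s_j)\,\xi_{(j)}>L_j-\kappa,$$
with $h=0$ if there is none. Let $H$ be the set of indices of the first $h$ listed coordinates.

If $h\ge1$, consider the dyadic cubes $z+(0,d]^H$ containing $\xi_H$. Here $d$ is an integer power of $2$, and the $z_i$ are nonnegative multiples of $d$. Each such cube has $v(0)\le v(\|z\|)\le v(s_h)$, so there is a largest one with $d\,v(\|z\|)\le1$. Its parent violates this inequality and has lower corner at most $z$. Hence
$$\tfrac12<d\,v(\|z\|)\le1.\tag{10}$$
Call $\gamma=(H,z,d)$ the *class* of $\xi$, and extend $z$ by zeros outside $H$. All vectors with $h=0$ form one class $\gamma_0$, with $z=0$. The countably many events $\mathcal C_\gamma=\{\xi\text{ has class }\gamma\}$ partition the complement of $\mathcal D$.

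Fix a class that occurs, and abbreviate
$$v=v(\|z\|),\qquad L=L_h,\qquad M=h+1=ne^{-L}.$$
We record two properties of the class.

First, the coordinates in $H$ are large. For $h\ge1$ we have $s_h-\|z\|\le h/v$, so (3) gives $v\ge(1-h/N)v(s_h)$. Also $hL/N\le2Le^{-L}\le1$. Thus $v\xi_i\ge L-\kappa-1$ for $i\in H$, and by (10),
$$vz_i\ge L-\kappa-2\qquad(i\in H).\tag{11}$$

Second, few of the other coordinates are large. For $j>h$ we have $v\xi_{(j)}\le v(s_j)\xi_{(j)}\le L_j-\kappa$. Say that a component $i\notin H$ lies in *band* $k$ if $k<v\xi_i\le k+1$. Only integers $0\le k<L-\kappa$ can occur, and band $k$ contains at most
$$m_k=\lfloor ne^{-k-\kappa}\rfloor$$
components. From now on $k$ ranges over these integers. For them $ne^{-k-\kappa}>M\ge1$, so $m_k\ge\delta ne^{-k}$.

**Step 3: comparing a class with an occupancy model.** For each $k$, create $m_k$ slots of height $(k+1)/v$. Let every slot independently choose a uniformly random component outside $H$. Define a random vector $W$, depending on $\gamma$, as follows. For $i\in H$, let $W_i=z_i+d$. For $i\notin H$, let $W_i$ be the greatest height of a slot that chose $i$, or $0$ if there is none. We claim that
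$$\mathbb P(\mathcal C_\gamma,\ \xi'\in\mathcal U)\le q^h\,\Phi(\|z\|)\,\mathbb P(W\in\mathcal U).\tag{12}$$

On $\mathcal C_\gamma$, place the components of band $k$ into distinct slots of height $(k+1)/v$. Do this uniformly at random, independently across bands and independently of the second round of shocks. Let $S$ be the set of occupied slots and $x_j$ the occupant of slot $j$. Undefined values of $S$ and $x_j$ are fixed arbitrarily.

Let $T$ be a set of slots, $t_k$ of which belong to band $k$, and prescribe distinct components $i_j\notin H$ for $j\in T$. By (8), (2) and the inequality $m!/(m-t)!\ge(m/e)^t$,
$$
\begin{aligned}
\mathbb P(\mathcal C_\gamma,\ T\subseteq S,\ x_j=i_j\text{ for }j\in T)
&\le q^{h+|T|}\,\Phi\Big(\|z\|+\sum_k\frac{kt_k}{v}\Big)\prod_k\frac{(m_k-t_k)!}{m_k!}\\
&\le q^h\Phi(\|z\|)\prod_k\Big(\frac{qe^{1-k}}{m_k}\Big)^{t_k}\\
&\le q^h\Phi(\|z\|)\,(n-h)^{-|T|}.
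\end{aligned}
$$
The last line uses $m_k\ge\delta ne^{-k}$ and $q\le\delta/e$. If the $i_j$ are not distinct, the probability is zero.

The second round of shocks keeps the occupant of each slot in $S$ independently with probability $1/2$. Let $B$ be the set of slots whose occupants are kept. Every choice of the slots that agrees with $x$ on $B$ produces $W\ge\xi'$. So on $\mathcal C_\gamma\cap\{\xi'\in\mathcal U\}$, the partial vector $x_B$ forces $\{W\in\mathcal U\}$. Lemma 2.3, with the slots as coordinates and $w=1$, proves (12).

**Step 4: comparing the occupancy model with $Z$.** Let $F_\gamma$ be the set of $y\ge0$ satisfying the following conditions.

- **(F1)** The slots can be matched to distinct components $i\notin H$ so that each matched $y_i$ is at least the height of its slot.
- **(F2)** If $h\ge1$, then $\kappa+4\le v(y_i-z_i)\le\kappa+7$ for $i\in H$, and $vy_i\le L+1$ for $i\notin H$.

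There are at most $2ne^{-\kappa}\le n-h$ slots. Let $\ell$ be the decreasing list of their heights, padded with zeros to length $n-h$.

The vector $W_{H^c}$ is exchangeable, and its decreasing rearrangement is at most $\ell$. Given $Z\in F_\gamma$, the vector $Z_{H^c}$ is exchangeable, its decreasing rearrangement is at least $\ell$, and $Z_H\ge W_H$. Comparing both with a uniformly random permutation of $\ell$ gives
$$\mathbb P(Z\in F_\gamma)\,\mathbb P(W\in\mathcal U)\le\mathbb P(Z\in F_\gamma\cap\mathcal U).\tag{13}$$

**Step 5: the probability of $F_\gamma$.** We prove that, for a constant $D=D(a,\kappa)$,
$$\mathbb P(Z\in F_\gamma)\ge D^{-h}\,\Phi(\|z\|)\quad(h\ge1),\qquad\mathbb P(Z\in F_{\gamma_0})\ge a-3\varepsilon.\tag{14}$$
All estimates for large $\kappa$ below hold uniformly in $L\ge\kappa$.

Given $Z>z$, the vector $v(Z-z)$ has the law of $\theta E$, where
$$\theta=\frac{N}{\beta\|E\|}$$
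and $\beta=\beta_{\|z\|}$ is independent of $E$. Consider three events:

- $G_1$: $E_i\in[\kappa+5,\kappa+6]$ for $i\in H$, and $E_i\le L$ for $i\notin H$;
- $G_2$: for each $k$, at least $m_k$ of the $E_i$ with $i\notin H$ lie in $(k+2,k+3]$;
- $G_3$: $\big|\|E\|/N-1\big|\le e^{-L/3}$.

Suppose first that $h\ge1$. Then
$$\mathbb P(G_1)\ge e^{-(\kappa+6)h}(1-e^{-L})^n\ge e^{-(\kappa+6)h-2M}.$$
Given $G_1$, the $E_i$ remain independent. Since $k+3\le L$ and $n-h\ge n/2$, the $k$-th count in $G_2$ is binomial with mean at least
$$\tfrac n2(e^{-2}-e^{-3})e^{-k}\ge ne^{-k}/25\ge2m_k.$$
Chebyshev's inequality and $e^L\le n$ give
$$\mathbb P(G_2^c\mid G_1)\le\sum_{0\le k<L-\kappa}\frac{100e^k}{n}\le160e^{-\kappa}.\tag{15}$$

Next, $1-2Le^{-L}\le\mathbb E[E_i\mid E_i\le L]\le1$. Hence, for large $\kappa$,
$$\big|\mathbb E[\|E\|\mid G_1]-N\big|\le1+(\kappa+5)h+2LM\le(3L+6)ne^{-L}\le\tfrac12Ne^{-L/3}.$$
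The conditional variance of $\|E\|$ is at most $2n$. Therefore
$$\mathbb P(G_3^c\mid G_1)\le32e^{2L/3}/n\le32e^{-L/3}.$$
It follows that $\mathbb P(G_2\cap G_3\mid G_1)\ge1/2$ for large $\kappa$.

For large $\kappa$ we also have $M\le N/16$ and $K\sqrt{M/N}\le e^{-L/3}$. By Lemma 2.6(i), the event $|\beta-1|\le e^{-L/3}$ has probability at least $\frac a2e^{-(K+1)M}$. On its intersection with $G_1\cap G_2\cap G_3$,
$$|\theta E_i-E_i|\le3e^{-L/3}(L+6)\le1\qquad\text{for all }i,$$
and so (F1) and (F2) hold. Since $\mathbb P(Z>z)\ge a\Phi(\|z\|)$, we obtain
$$\mathbb P(Z\in F_\gamma)\ge\tfrac{a^2}4\,e^{-(K+3)M-(\kappa+6)h}\,\Phi(\|z\|).$$
As $M\le2h$, this proves the first part of (14).

Now let $h=0$, so that $L=\log n$ and only (F1) is required. The calculation in (15), without conditioning, gives $\mathbb P(G_2^c)\le160e^{-\kappa}\le\varepsilon$. For large $n_0$, Chebyshev's inequality and Lemma 2.6(ii) give
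$$\mathbb P\big(\|E\|\le N(1+N^{-1/4})\big)\ge1-\varepsilon,\qquad\mathbb P(\beta_0\le1+N^{-1/4})\ge a-\varepsilon.$$
On these two events $\theta\ge1-2N^{-1/4}\ge1-1/\log n$, so $\theta(k+2)\ge k+1$ for every band $k$. Together with $G_2$, this gives (F1). The second part of (14) follows.

**Step 6: the sets $F_\gamma$ overlap little.** Fix $h\ge1$ and a point $y$. We count the classes with $|H|=h$ and $y\in F_\gamma$.

By (11) and (F2), $vy_i\ge L+2$ on $H$, while $vy_i\le L+1$ outside $H$. So $H$ is determined: it indexes the $h$ largest coordinates of $y$. For large $\kappa$,
$$0\le\|y_H\|-\|z\|\le(\kappa+7)\delta n/v\le N/(2v).$$
By (3), $\|y_H\|<s^*$ and $v\le v(\|y_H\|)\le2v$. By (10), $\frac12<d\,v(\|y_H\|)\le2$, which leaves two possible values of $d$. Finally, each $z_i$ with $i\in H$ is a multiple of $d$ in $[y_i-2(\kappa+7)d,\ y_i]$. So there are at most $2(2\kappa+15)^h$ such classes.

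Combining this count with (9), (12), (13) and (14), we get
$$\mathbb P(X^p\in\mathcal U)\le\Big[\varepsilon+\frac1{a-3\varepsilon}+2\sum_{h\ge1}\big(qD(2\kappa+15)\big)^h\Big]\mathbb P(Z\in\mathcal U).$$
For small $q$, the last term in the bracket is at most $\varepsilon$. This proves (7). $\square$

For two Archimedean copulas, the theorem takes the following form.

**Corollary 3.2.** *Let $X$ and $Y$ have Archimedean survival copulas with generators $\phi_1$ and $\phi_2$. Suppose that*

*(i) $\psi_2\circ\phi_1$ is super-additive;*

*(ii) $X_i\preceq_{st}Y_i$ for every $i$;*

*(iii) $0<r<a\le a(\phi_2)$ and $p=p(a,r)$.*

*Then $J_r\tau(X^p)\preceq_{st}\tau(Y)$ for every coherent system $\tau$. Moreover,*
$$J_r(X^p_{1:n},\dots,X^p_{n:n})\preceq_{st}(Y_{1:n},\dots,Y_{n:n}).$$

*Proof.* Lemma 2.2 and (ii) give $X\preceq_{uo}Y$. Apply Theorem 3.1, and then the increasing map $\tau$ or the sorting map. Both maps send $0$ to $0$. $\square$

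**Remark 3.1.** Atoms at zero are allowed. So $X$ and $Y$ may themselves be shocked vectors carrying Archimedean survival copulas, as in Islam and Gupta (2024). If the copulas belong instead to the unshocked lifetimes, both sides of Theorem 3.1 may be multiplied coordinatewise by any independent vector of Bernoulli variables.

It is natural to ask whether the restriction $r<a(\phi)$ comes only from the proof. The generators that are valid in every dimension are the completely monotone ones, namely $\phi(t)=\mathbb Ee^{-tV}$ for a frailty $V>0$ (see McNeil and Nešlehová, 2009). For each of them, the threshold is exact.

**Theorem 3.3.** *Let $\phi(t)=\mathbb Ee^{-tV}$, and let $v_0$ be the essential infimum of $V>0$. Then $a(\phi)=\mathbb P(V=v_0)$, and the following hold.*

*(i) If $r\le a(\phi)$ and $p\le1/(1+e)$, then $J_rX^p\preceq_{st}Y$ for every $n$, every $Y$ with survival copula $C_\phi$, and every $X\preceq_{uo}Y$.*

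*(ii) If $r>a(\phi)$, then for every $p\in(0,1]$ there are $n$, a vector $Y$ with survival copula $C_\phi$, and $X\preceq_{uo}Y$, such that $J_rX^p_{n:n}\preceq_{st}Y_{n:n}$ fails. One may take $X$ to have independent components and the same marginals as $Y$.*

*Proof.* We have $\phi(t)\le e^{-v_0t}$ and $t^{-1}\log\phi(t)\to-v_0$. Any concave majorant $g$ of $\log\phi$ satisfies $g(s)\ge(s/t)\log\phi(t)$ for $t>s$, and hence $g(s)\ge-v_0s$. Thus $\Phi(t)=e^{-v_0t}$. The ratio $\phi(t)/\Phi(t)=\mathbb Ee^{-t(V-v_0)}$ decreases to $\mathbb P(V=v_0)$, which identifies $a(\phi)$. Note also that $Z$ has the law of $E/V$, with $V$ independent of $E$.

(i) We may assume $a(\phi)>0$. Then $v_0>0$, and after rescaling the generator, $v_0=1$. By Lemma 2.4, assume (1).

Put $x=X+U$, where the $U_i$ are independent uniform variables on $(0,1)$, independent of $X$. The density of $x_T$ at $y_T>0$ is
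$$\mathbb P(y_i-1<X_i<y_i\text{ for }i\in T)\le e^{|T|}e^{-\|y_T\|}.$$
Apply Lemma 2.3 to the law of $E$, with $S=[n]$, $\lambda=1$ and $w=1/e$, that is, $p=1/(1+e)$. Let $B$ be the set of components surviving the shocks. If $X^p$ lies in an upper set $\mathcal U$, then $x_B$ forces $\mathcal U$. Hence
$$a(\phi)\,\mathbb P(X^p\in\mathcal U)\le\mathbb P(V=1)\,\mathbb P(E\in\mathcal U)\le\mathbb P(Z\in\mathcal U).$$
Smaller values of $p$ and $r$ follow by monotonicity.

(ii) Take $Y=Z$, and let $X$ have independent components with survival function $\phi$. Chebyshev's association inequality gives $\phi(s+t)\ge\phi(s)\phi(t)$, so $X\preceq_{uo}Y$.

Choose $\Lambda$ with $r(1-e^{-p\Lambda})>a(\phi)$, and let $n=\lceil\Lambda/\phi(t)\rceil$. Then
$$\mathbb P(J_rX^p_{n:n}>t)\ge r(1-e^{-p\Lambda}),\qquad\mathbb P(Y_{n:n}>t)\le\mathbb E\min(1,ne^{-tV}).$$
On $\{V>v_0\}$ we have $ne^{-tV}\to0$ as $t\to\infty$. So the upper limit of $\mathbb P(Y_{n:n}>t)$ is at most $a(\phi)$, and the order fails for large $t$. $\square$

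**Example 3.1.** The index takes the following values. The last three rows refer to the dimensions in which the function is a generator.

| Family | $\phi(t)$ | $a(\phi)$ |
|---|---|---|
| Ali–Mikhail–Haq, $0\le\theta<1$ | $(1-\theta)/(e^t-\theta)$ | $1-\theta$ |
| Frank, $\theta>0$ | $-\theta^{-1}\log(1-(1-e^{-\theta})e^{-t})$ | $(1-e^{-\theta})/\theta$ |
| Joe, $\theta\ge1$ | $1-(1-e^{-t})^{1/\theta}$ | $1/\theta$ |
| Clayton, $\theta>0$ | $(1+\theta t)^{-1/\theta}$ | $0$ |
| Gumbel, $\theta>1$ | $\exp(-t^{1/\theta})$ | $0$ |
| Clayton, $\theta<0$ | $(1+\theta t)_+^{-1/\theta}$ | $1$ |
| Gumbel–Barnett, $0<\theta\le1$ | $\exp((1-e^t)/\theta)$ | $1$ |
| Shifted power, $\theta\ge1$ | $\exp(1-(1+t)^\theta)$ | $1$ |

The first row takes every value in $(0,1]$. So for no $a$ can Theorem 3.1 be extended to any $r>a$.

For log-concave generators, Theorem 3.1 allows the common shock to be arbitrarily rare. The next result shows that it cannot be dropped.

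**Proposition 3.4.** *For every $p\in(0,1]$ and all sufficiently large $n$, there are a log-concave generator $\phi$ in dimension $n$ and a vector $X\preceq_{uo}Z$ such that $X^p_{n:n}\preceq_{st}Z_{n:n}$ fails.*

*Proof.* Let $N\ge2$, $\eta=1/(4N)$ and
$$\phi(t)=(1-\eta)(1-t/N)_+^N+\eta(1-2t/N)_+^N.$$
This is a generator by Lemma 2.1.

For $t<N/2$, let $\sigma$ take the values $\sigma_1=(1-t/N)^{-1}$ and $\sigma_2=2(1-2t/N)^{-1}$, with probabilities proportional to the two summands of $\phi(t)$. Then $-\phi'/\phi=\mathbb E\sigma$ and $\phi''/\phi=\frac{N-1}N\mathbb E\sigma^2$. Since $2\sigma_1/\sigma_2\le1$,
$$\operatorname{Var}\sigma\le\frac{\eta}{1-\eta}\Big(\frac{2\sigma_1}{\sigma_2}\Big)^N\sigma_2^2\le\frac{4\sigma_1^2}{4N-1}\le\frac{(\mathbb E\sigma)^2}{N-1}.$$
This gives $\phi\phi''\le(\phi')^2$. Log-concavity on $[N/2,N)$ is clear, and $\phi'$ is continuous at $N/2$. So $\phi$ is log-concave.

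Here $v(0)=1+\eta$. By the second part of (2), the vector $X=NE/((1+\eta)\|E\|)$ satisfies $X\preceq_{uo}Z$. Take $t=\frac23\log n$. Conditioning on $R=N/2$ gives
$$\mathbb P(Z_{n:n}\le t)\ge\eta(1-ne^{-2t})=\frac{1-n^{-1/3}}{4N}.$$
On the other hand, a Chernoff bound for $\|E\|$ gives an absolute constant $c>0$ such that, for large $n$,
$$\mathbb P(X^p_{n:n}\le t)\le\mathbb P\Big(\|E\|>\frac{9N}{8(1+\eta)}\Big)+(1-pe^{-9t/8})^n\le e^{-cn}+e^{-pn^{1/4}}.$$
This is $o(1/n)$, so the order fails for large $n$. $\square$

## 4 Main results for the sub-additive case

When the generators define the copulas of the distribution functions, sub-additivity compares the failure probabilities of parallel systems. The operation dual to a fatal shock is then an averted failure.

Let $Y^{[p]}_i=Y_i$ if $I_i=1$, and $Y^{[p]}_i=\infty$ otherwise. For example, $Y_i$ may be the time at which a shock reaches component $i$, and $p$ the probability that the shock destroys it.

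**Theorem 4.1.** *Let $0<r<a\le1$ and $p=p(a,r)$. Suppose that*

*(i) $X$ has an Archimedean copula whose generator satisfies $a(\phi_1)\ge a$;*

*(ii) $\mathbb P(Y_T\le t_T)\le\mathbb P(X_T\le t_T)$ for all $T\subseteq[n]$ and $t\ge0$.*

*Then $r\,\mathbb P(Y^{[p]}\in\mathcal L)\le\mathbb P(X\in\mathcal L)$ for every Borel lower set $\mathcal L\subseteq[0,\infty]^n$. In particular, for every coherent system $\tau$ and every $t$,*
$$r\,\mathbb P(\tau(Y^{[p]})\le t)\le\mathbb P(\tau(X)\le t).$$
*Condition (ii) holds if $Y$ has an Archimedean copula with generator $\phi_2$, the function $\psi_2\circ\phi_1$ is sub-additive, and $X_i\preceq_{st}Y_i$ for all $i$.*

*Proof.* The vector $e^{-X}$ has survival copula $C_{\phi_1}$. Taking left limits in (ii) gives $e^{-Y}\preceq_{uo}e^{-X}$. Also $e^{-Y^{[p]}}=(e^{-Y})^p$. The first assertion is therefore Theorem 3.1 applied to these vectors. The last assertion follows from Lemma 2.2. $\square$

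**Remark 4.1.** For a completely monotone $\phi_1$, the same proof with Theorem 3.3(i) allows $r=a(\phi_1)$ and $p=1/(1+e)$.

## 5 Some applications

In reliability, Theorem 3.1 reduces a bound for an arbitrary system to a check on series subsystems. The same constants serve for fail-safe systems, $k$-out-of-$n$ systems and networks. Because the order is multivariate, they also serve for cold standby arrangements, whose survival is not determined by which lifetimes exceed a single time $t$. For instance, suppose that $Y$ has an Ali–Mikhail–Haq survival copula with $\theta=0.2$ and that $X\preceq_{uo}Y$. Then, for every $n$, every increasing $\tau$ and every $t$,
$$\mathbb P(\tau(Y)>t)\ge0.8\,\mathbb P(\tau(X^{p})>t),\qquad p=1/4.$$

In insurance, $X$ and $Y$ are vectors of claim sizes. The shocks can then be removed from the statement altogether.

**Corollary 5.1.** *Under the assumptions of Theorem 3.1,*
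$$\mathbb Ef(rpX)\le\mathbb Ef(Y)$$
*for every nonnegative increasing convex function $f$ on $[0,\infty)^n$. If $\phi$ is completely monotone with $a(\phi)=0$, no positive constant in place of $rp$ makes this true for all $n$, all $Y$ with survival copula $C_\phi$, and all $X\preceq_{uo}Y$.*

*Proof.* Since $\mathbb E[J_rX^p\mid X]=rpX$, Jensen's inequality gives $\mathbb Ef(rpX)\le\mathbb Ef(J_rX^p)\le\mathbb Ef(Y)$.

For the second assertion, take the vectors in the proof of Theorem 3.3(ii), with $\Lambda=1$. Replace each coordinate by the indicator that it exceeds $t$. This preserves the orthant order and the survival copula. Then $\mathbb E\max_iX_i\ge1-e^{-1}$, while $\mathbb E\max_iY_i\to0$ as $t\to\infty$. $\square$

Thus, when $a(\phi)>0$, bounds on joint exceedance probabilities control the stop-loss premium of the total claim, of the $k$ largest claims, and of the worst of any family of sub-portfolios. The only loss is a scale factor that does not grow with the portfolio.

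In an auction, $X^p$ is the vector of bids when each bidder stays with probability $p$. Under the assumptions of Theorem 3.1, the probability that the $k$-th highest remaining bid exceeds a reserve price is at most $1/r$ times the corresponding probability for $Y$. This holds for all $k$ and any number of bidders.

## 6 Conclusion

When the larger vector has an Archimedean survival copula with $a(\phi)>0$, shocks of a fixed severity convert the upper orthant order into the usual multivariate stochastic order. For a completely monotone generator, this is possible in all dimensions exactly when the frailty has an atom at its lower endpoint. The mass of that atom is the largest admissible probability of surviving the common shock. For log-concave generators the corresponding supremum is one, and it is not attained uniformly.

We have not determined the best value of $p(a,r)$. We also do not know whether the result for log-concave generators extends to every vector with a log-submodular joint survival function.
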